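\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{zproof}{\begin{proof}}{\hfill$\Box$\end{proof}}
\newcommand{\infest}{\mathbin{|\kern -.47em\sim}}
\newcommand{\Tot}{\mathit{Tot}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\begin{document}

\title{Interpolation in Equilibrium Logic: Small Interpolants and the First-Order Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gabbay, Pearce and Valverde proved interpolation for propositional equilibrium logic, and later for first-order premises whose equilibrium models are first-order definable. We strengthen both results for the form of interpolation in which both inference steps are non-monotonic. Every propositional theory with an equilibrium model has, for each finite set of its variables, a uniform interpolant that is a single rule mentioning each variable once. For closed-world entailment this yields uniform Lyndon interpolation. In the first-order case, closed-world interpolation needs no definability assumption if the conclusion introduces no function symbols other than constants. Open-world interpolation fails over arbitrary domains, but it holds for every premise with an equilibrium model over the natural numbers or the integers with built-in addition and multiplication. For open-world interpolation with a monotonic second step, over arbitrary domains, we show that the definability assumption is necessary.
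\end{abstract}

\section{Introduction}

An interpolation theorem says that an inference can be routed through the vocabulary common to its premise and its conclusion. Such theorems support modular reasoning. They are of interest for \emph{equilibrium logic}~\cite{Pe06} because this logic underlies Answer Set Programming (ASP).

Let $\infest$ be a non-monotonic inference relation built on a monotonic one, $\vdash$. Given $\alpha\infest\beta$, one may ask for a sentence $\gamma$ in the common vocabulary such that
\begin{equation}\label{eq:weak}
\alpha\infest\gamma \;\;\&\;\; \gamma\infest\beta ,
\end{equation}
or, more strongly, such that
\begin{equation}\label{eq:strong}
\alpha\infest\gamma \;\;\&\;\; \gamma\vdash\beta .
\end{equation}
In equilibrium logic $\infest$ has two readings. Predicates absent from the premise are false under the closed-world reading $\infest_{cw}$, and arbitrary under the open-world reading $\infest_{ow}$.

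In the propositional case, Gabbay, Pearce and Valverde \cite[Propositions 6 and 7]{GPV10} proved (\ref{eq:weak}) for $\infest_{cw}$ and (\ref{eq:strong}) for $\infest_{ow}$. They define the equilibrium models of $\alpha$ by a formula of the logic of here-and-there and then interpolate in that logic. In \cite[Propositions 9 and 10]{GPV11} they carry this over to first-order premises whose equilibrium models are first-order definable. The method leaves the remaining premises untreated, among them many that use recursion over an unbounded domain. It also gives no good bound on the size of $\gamma$, since the defining formula lists all equilibrium models.

The constructions below do not define the equilibrium models of $\alpha$. They control the equilibrium models of $\gamma$ itself, so that the minimisation in the second step of (\ref{eq:weak}) does the work.

\subsection{Scope of the paper}

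A premise is \emph{coherent} if it has an equilibrium model. There are three main results, all on form (\ref{eq:weak}).
\begin{enumerate}
\item A coherent propositional theory has, for each finite set $W$ of its variables, a \emph{uniform} interpolant of size $O(|W|)$ that is equivalent to a stratified normal program. It serves both readings and queries of any syntactic form. For $\infest_{cw}$ it also gives Lyndon interpolation (Proposition~\ref{prop:rule}).
\item First-order $\infest_{cw}$ has interpolation with no definability assumption, provided that every function symbol of positive arity in $\beta$ occurs in $\alpha$. For coherent $\alpha$ the interpolant has size $O(|\beta|)$ (Proposition~\ref{prop:cw}).
\item Over the natural numbers or the integers, with addition and multiplication built in, first-order $\infest_{ow}$ has interpolation for all coherent premises (Proposition~\ref{prop:arith}).
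\end{enumerate}
Counterexamples show that the proviso in the second result cannot be dropped. The third fails over arbitrary domains, over the natural numbers with addition alone, and for form (\ref{eq:strong}) (Propositions~\ref{prop:fail} and~\ref{prop:limits}).

We also determine the reach of form (\ref{eq:strong}) for $\infest_{ow}$ and coherent premises. Over arbitrary domains, the definability assumption of \cite{GPV11} is necessary as well as sufficient (Proposition~\ref{prop:converse}). In the propositional case, interpolants of polynomial size always exist if and only if every language in NP has Boolean formulas of polynomial size (Proposition~\ref{prop:size}).

\section{Logical Preliminaries}

Formulas are first-order, built with $=,\top,\bot,\land,\lor,\to,\forall,\exists$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. A function symbol is \emph{proper} if it is not a constant. Propositional variables are predicates of arity $0$. We write $\mathcal{L}(\varphi)$ for the set of non-logical symbols of $\varphi$, $V(\varphi)$ for its set of predicates, and $|\varphi|$ for its number of symbols. A theory is a non-empty set of sentences.

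An occurrence of a predicate is \emph{positive} if it lies in the antecedents of an even number of implications, and \emph{negative} otherwise. The predicates with such occurrences form $V^+(\varphi)$ and $V^-(\varphi)$, respectively.

\subsection{Review of the Logic of Here-and-There}

We use the logic of here-and-there with static domains and decidable equality~\cite{LPV07}. A \emph{universe} $U$ is a non-empty domain with an interpretation of the function symbols. A \emph{structure} is a triple $\mathcal{M}=\langle U,H,T\rangle$, where $H\subseteq T$ are sets of atoms $P(\mathbf d)$ over the domain. It is \emph{total} if $H=T$. We omit $U$ when it is fixed or irrelevant, and then identify $\langle T,T\rangle$ with $T$. Classical satisfaction is written $\models_c$.

An atom holds in $\mathcal M$ if it belongs to $H$. The clauses for $=,\top,\bot,\land,\lor,\forall,\exists$ are the classical ones, and
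\[
\mathcal M\models\varphi\to\psi \quad\text{iff}\quad (\mathcal M\not\models\varphi \text{ or } \mathcal M\models\psi)\text{ and } T\models_c\varphi\to\psi .
\]
Consequence is written $\vdash$. Satisfaction is classical in total structures and for formulas without predicates. Also, $\mathcal M\models\neg\varphi$ iff $T\not\models_c\varphi$, so a negated formula depends only on $T$. For a finite set $V$ of predicates, the sentence
\[
\Tot_V=\bigwedge_{P\in V}\forall\mathbf x\,(P(\mathbf x)\lor\neg P(\mathbf x))
\]
holds exactly when $H$ and $T$ agree on $V$.

The semantics has a standard classical encoding~\cite{FLL11}. Take a fresh copy $P'$ of each predicate $P$, and write $(H,T)\models_c\theta$ if $\theta$ is classically true when primed predicates are read from $H$ and unprimed ones from $T$. Let $P(\mathbf t)^*=P'(\mathbf t)$ and $(\varphi\to\psi)^*=(\varphi^*\to\psi^*)\land(\varphi\to\psi)$. Let $^*$ fix equations, $\top$ and $\bot$, and commute with $\land,\lor,\forall,\exists$. Then
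\begin{equation}\label{eq:star}
\langle H,T\rangle\models\varphi \quad\text{iff}\quad (H,T)\models_c\varphi^* .
\end{equation}
We shall also use monotonic interpolation.

\begin{proposition}[{\cite[Proposition 4 and Theorem 1]{GPV11}}]\label{prop:mono}
If $\alpha\vdash\beta$, there is a sentence $\gamma$ with $\mathcal L(\gamma)\subseteq\mathcal L(\alpha)\cap\mathcal L(\beta)$, $\alpha\vdash\gamma$ and $\gamma\vdash\beta$.
\end{proposition}

\subsection{Equilibrium Logic}

A total model $\langle U,T,T\rangle$ of a theory $\Pi$ is an \emph{equilibrium model} if no $\langle U,H,T\rangle$ with $H\subsetneq T$ is a model of $\Pi$. Let $E(\Pi)$ be the class of equilibrium models in the language $\mathcal L(\Pi)$. In a larger language, the equilibrium models are the expansions of members of $E(\Pi)$ in which the new predicates are empty and the new function symbols are arbitrary.

\begin{definition}[\cite{GPV10,GPV11}]
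Let $\Pi$ be coherent and let $\mathcal L=\mathcal L(\Pi)\cup\mathcal L(\beta)$.
\begin{enumerate}
\item $\Pi\infest_{cw}\beta$ if $\beta$ holds in all equilibrium models of $\Pi$ in the language $\mathcal L$.
\item $\Pi\infest_{ow}\beta$ if $\beta$ holds in all expansions to $\mathcal L$, total or not, of members of $E(\Pi)$.
\end{enumerate}
For incoherent $\Pi$ both relations mean $\Pi\vdash\beta$.
\end{definition}
The two relations agree when $\mathcal L(\beta)\subseteq\mathcal L(\Pi)$, and we then drop the subscript.

\begin{definition}
Fix one of the two readings, and let $\mathcal L(\gamma)\subseteq\mathcal L(\alpha)\cap\mathcal L(\beta)$. Then $\gamma$ is a $(\infest,\infest)$-\emph{interpolant} for $(\alpha,\beta)$ if (\ref{eq:weak}) holds, and a $(\infest,\vdash)$-\emph{interpolant} if (\ref{eq:strong}) holds. For coherent $\alpha$, a $(\infest,\infest)$-interpolant $\gamma$ is \emph{conservative} if the reduct to $\mathcal L(\gamma)$ of every member of $E(\alpha)$ lies in $E(\gamma)$.
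\end{definition}
A $(\infest,\infest)$-interpolant may have consequences that $\alpha$ lacks. If it is conservative, then every open-world consequence of $\gamma$ is one of $\alpha$.

\section{Interpolation in Propositional Equilibrium Logic}

We begin with two familiar facts about polarity. In $\langle H,T\rangle$, give a formula the value $1$ if it holds, $0$ if it is classically false in $T$, and $\frac12$ otherwise.

\begin{lemma}\label{lem:pol}
If $p\notin V^+(\varphi)$, then lowering the value of $p$ does not lower the value of $\varphi$. Consequently $T\subseteq V^+(\Pi)$ for all $T\in E(\Pi)$.
\end{lemma}
\begin{zproof}
Conjunction and disjunction are minimum and maximum. Implication sends $(u,v)$ to $1$ if $u\le v$ and to $v$ otherwise, so it is antitone in $u$ and monotone in $v$. The first claim follows by induction, together with its dual. If $T$ is a total model of $\Pi$ and $p\in T\smallsetminus V^+(\Pi)$, then $\langle T\smallsetminus\{p\},T\rangle$ is therefore a model too, and $T\notin E(\Pi)$.
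\end{zproof}

The uniform interpolant of \cite{GPV10} comes from the forgetting algorithm of Eiter and Wang~\cite{EW08}. It has one block of rules for each minimal projection of an answer set, so there may be exponentially many blocks. We show that any one block is enough, whatever the theory and the query.

\begin{proposition}[Uniform interpolation by one rule]\label{prop:rule}
Let $\Pi$ be a coherent propositional theory, possibly infinite, and let $W\subseteq V(\Pi)$ be finite. There is $A\subseteq W$ such that the rule
\[
\rho\;=\;\Big(\bigwedge_{b\in W\smallsetminus A}\neg b\Big)\to\bigwedge_{a\in A}a
\]
satisfies $\Pi\infest\rho$ and, for every formula $\beta$:
\begin{enumerate}
\item if $\Pi\infest_{cw}\beta$ and $V^+(\Pi)\cap V^+(\beta)\subseteq W$, then $\rho\infest_{cw}\beta$;
\item if $\Pi\infest_{ow}\beta$ and $V(\Pi)\cap V(\beta)\subseteq W$, then $\rho\infest_{ow}\beta$.
\end{enumerate}
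\end{proposition}
\begin{zproof}
Choose $T_0\in E(\Pi)$ so that $A=T_0\cap W$ is minimal under inclusion. If $T\in E(\Pi)$ satisfies the body of $\rho$, then $T\cap W\subseteq A$. By minimality $T\cap W=A$, so $T$ satisfies the head. Hence $\Pi\infest\rho$.

Next, $V(\rho)=W$ and $E(\rho)=\{A\}$. Indeed, let $T\subseteq W$. If $T\not\subseteq A$, then $T\ne\emptyset$ and the body is classically false in $T$. So $\langle\emptyset,T\rangle\models\rho$ and $T\notin E(\rho)$. If $T\subseteq A$, the body holds, and $\langle H,T\rangle\models\rho$ iff $H=T=A$.

Under the hypotheses of 1 we have $T_0\models_c\beta$. By Lemma~\ref{lem:pol}, $T_0\smallsetminus A\subseteq V^+(\Pi)\smallsetminus W$, so no variable of $T_0\smallsetminus A$ occurs positively in $\beta$. Making these variables false preserves $\beta$, by the same lemma. Thus $A\models_c\beta$, which means $\rho\infest_{cw}\beta$.

Under the hypotheses of 2, let $\mathcal M$ be an expansion of $A$ to $W\cup V(\beta)$. This set meets $V(\Pi)$ exactly in $W$, where $\mathcal M$ agrees with $T_0$. So $\mathcal M$ and $T_0$ combine into an expansion of $T_0$, which satisfies $\beta$. Hence $\mathcal M\models\beta$.
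\end{zproof}

Every variable of $\rho$ occurs once, and positively. We thus obtain the non-monotonic analogue of uniform Lyndon interpolation~\cite{Ku20}.

\begin{corollary}[Uniform Lyndon interpolation]\label{cor:lyndon}
Let $\alpha$ be a coherent propositional formula and $X$ a set of variables. There is a rule $\rho$ with $V^+(\rho)=V^+(\alpha)\smallsetminus X$, $V^-(\rho)=\emptyset$ and $\alpha\infest\rho$, such that $\rho\infest_{cw}\beta$ whenever $\alpha\infest_{cw}\beta$ and $V^+(\beta)\cap X=\emptyset$.

In particular, if $\alpha\infest_{cw}\beta$, there is a $(\infest,\infest)$-interpolant $\gamma$ with $V^+(\gamma)\subseteq V^+(\alpha)\cap V^+(\beta)$ and $V^-(\gamma)=\emptyset$.
\end{corollary}
\begin{zproof}
Take $W=V^+(\alpha)\smallsetminus X$. For the last claim take $X=V^+(\alpha)\smallsetminus V^+(\beta)$.
\end{zproof}

The rule $\rho$ is equivalent to the stratified normal program with rules
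\[
a\leftarrow \mathit{not}\,b_1,\dots,\mathit{not}\,b_k \qquad (a\in A),
\]
where $b_1,\dots,b_k$ lists $W\smallsetminus A$.\footnote{If $A=\emptyset$, use the tautologies $b_i\leftarrow b_i$ to retain the vocabulary.}

The number of variable occurrences in $\rho$ is optimal in the worst case: for $\alpha=\beta=\bigwedge W$, an interpolant must mention all of $W$. The Lyndon property does not extend to $\infest_{ow}$. We have $p\lor q\infest_{ow}\neg p\lor\neg q$, but an interpolant respecting polarities would have no variables. It would be equivalent to $\top$, which does not entail $\neg p\lor\neg q$ under this reading.

The rule $\rho$ is usually not conservative. The next section provides small conservative interpolants for $\infest_{cw}$, and Section~\ref{sec:size} gives a conditional obstruction for $\infest_{ow}$.

\section{Interpolation in Quantified Equilibrium Logic}

For closed-world entailment the definability assumption can be removed by building the interpolant from the conclusion. The following statement includes the monotonic clause of \cite[Proposition 6]{GPV10}.

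\begin{proposition}[Closed-world interpolation]\label{prop:cw}
Let $\alpha\infest_{cw}\beta$, and suppose that every proper function symbol of $\beta$ occurs in $\alpha$. Let $B_1,\dots,B_n$ list $V(\beta)\smallsetminus V(\alpha)$. Then $(\alpha,\beta)$ has a $(\infest,\infest)$-interpolant $\gamma$ such that
\begin{equation}\label{eq:cwa}
\gamma\land\forall\mathbf x\neg B_1(\mathbf x)\land\dots\land\forall\mathbf x\neg B_n(\mathbf x)\vdash\beta .
\end{equation}
If $\alpha$ is coherent, $\gamma$ can be chosen conservative, of size $O(|\beta|)$, and depending on $\alpha$ only through $\mathcal L(\alpha)$.
\end{proposition}
\begin{zproof}
Case (i): $\alpha$ is coherent. Let $V=V(\alpha)\cap V(\beta)$, and let $\mathbf c$ list the constants of $\beta$ that are not in $\alpha$. Obtain $\beta_0(\mathbf y)$ from $\beta$ by replacing each atom $B_i(\mathbf t)$ by $\bot$, and $\mathbf c$ by fresh variables $\mathbf y$. Set
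\[
\gamma=\Tot_V\land\forall\mathbf y\,\beta_0(\mathbf y).
\]
This has size $O(|\beta|)$, and by the hypothesis on function symbols it is in the common language. In any structure where the $B_i$ are empty, $\beta$ is equivalent to $\beta_0(\mathbf c)$. This gives (\ref{eq:cwa}).

Let $\mathcal M\in E(\alpha)$ and let $\mathbf d$ be a tuple from its domain. Interpreting $\mathbf c$ by $\mathbf d$ and the $B_i$ as empty gives an equilibrium model of $\alpha$ in the joint language. It satisfies $\beta$, so $\mathcal M\models\beta_0(\mathbf d)$. Since $\mathbf d$ was arbitrary and $\mathcal M$ is total, $\mathcal M\models\gamma$. Hence $\alpha\infest\gamma$.

All models of $\gamma$ in $\mathcal L(\gamma)$ are total, so all are equilibrium models. Therefore $\gamma$ is conservative and, in particular, coherent.\footnote{Coherence needs to be checked. For $\alpha=p$ and $\beta=\neg\neg p\land\neg q$, the proof in \cite{GPV10} allows the choice $\gamma=\neg\neg p$, which is incoherent and does not entail $\beta$. The conjunct $\Tot_V$ repairs this.} The $B_i$ are empty in the equilibrium models of $\gamma$ in $\mathcal L(\beta)$, so (\ref{eq:cwa}) gives $\gamma\infest_{cw}\beta$.

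Case (ii): $\alpha$ is incoherent. Then $\alpha\vdash\beta$. Proposition~\ref{prop:mono} supplies $\gamma$, because $\vdash$ is contained in $\infest_{cw}$.
\end{zproof}

\begin{corollary}
In languages without proper function symbols, $\infest_{cw}$ has the $(\infest,\infest)$-interpolation property for all first-order sentences.
\end{corollary}

Both the hypothesis on function symbols and the closed-world reading are needed.

\begin{proposition}\label{prop:fail}
There are a coherent sentence $\alpha$ without function symbols and sentences $\beta_1,\beta_2$ such that $\alpha\infest_{cw}\beta_1$ and $\alpha\infest_{ow}\beta_2$, and neither entailment has a $(\infest,\infest)$-interpolant. The only non-logical symbol of $\beta_1$ is a unary function symbol, and that of $\beta_2$ is a binary predicate.
\end{proposition}
\begin{zproof}
Let $\lambda$ say that the predicate $\prec$ is a strict linear order with a greatest element, in which every element with a predecessor has an immediate predecessor. Put
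\[
\alpha=\Tot_{\{\prec\}}\land\neg\neg\lambda\land\forall x\neg\neg R(x)\land\forall x\big(\forall y(y\prec x\to R(y))\to R(x)\big).
\]
In a total model $T$, $\lambda$ holds and $R$ is the whole domain. For $H\subsetneq T$ we have $\langle H,T\rangle\models\alpha$ iff $H$ agrees with $T$ on $\prec$ and the non-empty set $\{d: R(d)\notin H\}$ has no least element. So $T$ is an equilibrium model iff $\prec$ is a well-order. The well-orders satisfying $\lambda$ are the finite ones. Hence the domains of equilibrium models are exactly the non-empty finite sets.

Let $\beta_1$ be the negation of ``$f$ is injective and not surjective''. Let $\beta_2$ be the negation of ``$F$ is the graph of an injective, non-surjective function on the domain''. Both entailments hold by finiteness.

An interpolant $\gamma$ for either would be a sentence of pure equality, true in all non-empty finite sets. By compactness it is true in an infinite set. This set is an equilibrium model of $\gamma$, since $\gamma$ has no predicates. It carries an $f$ refuting $\beta_1$ and an $F$ refuting $\beta_2$, a contradiction.
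\end{zproof}

For the stronger form of interpolation, the sufficient condition of \cite{GPV11} turns out to be exact.

\begin{proposition}[Definability is necessary]\label{prop:converse}
For a coherent sentence $\alpha$ the following are equivalent.
\begin{enumerate}
\item $E(\alpha)$ is the class of $\mathcal L(\alpha)$-models of some sentence of $\mathcal L(\alpha)$.
\item Whenever $\alpha\infest_{ow}\beta$, the pair $(\alpha,\beta)$ has a $(\infest,\vdash)$-interpolant.
\end{enumerate}
\end{proposition}
\begin{zproof}
That 1 implies 2 is \cite[Proposition 10]{GPV11}: apply Proposition~\ref{prop:mono} to the defining sentence and $\beta$.

Assume 2. Let $\mathbf P'<\mathbf P$ be the classical sentence saying that $P'$ is contained in $P$ for all $P\in V(\alpha)$, and properly so for some $P$. Regard the primed symbols as new predicates, and put
\[
\beta=\Tot_{V(\alpha)}\land\alpha\land\neg(\mathbf P'<\mathbf P\land\alpha^*).
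\]
The last conjunct is evaluated classically. So by (\ref{eq:star}), an $\mathcal L(\alpha)$-structure belongs to $E(\alpha)$ iff all its expansions satisfy $\beta$. In particular $\alpha\infest_{ow}\beta$. Let $\gamma$ be a $(\infest,\vdash)$-interpolant. Every member of $E(\alpha)$ satisfies $\gamma$. Conversely, all expansions of an $\mathcal L(\alpha)$-model of $\gamma$ satisfy $\beta$, so that model is in $E(\alpha)$.
\end{zproof}

\section{Interpolation in Answer Set Semantics with Arithmetic}\label{sec:arith}

In ASP the domain is normally fixed and arithmetic is built in. Accordingly, fix a universe $U$. To work \emph{over $U$} is to admit only structures with universe $U$ in all our definitions, including those of coherence and of $\vdash$. The function symbols are those of $U$ and may occur in any formula, so the vocabulary condition on interpolants concerns predicates only. Case (i) of Proposition~\ref{prop:cw} holds over every $U$, with the same proof. The question is what happens to $\infest_{ow}$.

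Given a coherent $\alpha$ and a sentence $\beta$, let $V=V(\alpha)\cap V(\beta)$. We use two families of sets of $V$-atoms:
\begin{align*}
K&=\text{the restrictions to $V$ of the members of } E(\alpha),\\
C&=\text{the sets $T$ such that every expansion of $\langle T,T\rangle$ to $V(\beta)$ satisfies }\beta .
\end{align*}
Then $K\neq\emptyset$, and $\alpha\infest_{ow}\beta$ iff $K\subseteq C$. For $\gamma$ with $V(\gamma)=V$ the definitions give the following.
\begin{itemize}
\item $\alpha\infest\gamma$ iff all members of $K$ are total models of $\gamma$.
\item If $\gamma$ is coherent, then $\gamma\infest_{ow}\beta$ iff $E(\gamma)\subseteq C$.
\item An interpolant $\gamma$ is conservative iff $K\subseteq E(\gamma)$.
\item If $\gamma\vdash\beta$, then all total models of $\gamma$ lie in $C$.
\end{itemize}

Membership in $C$ is a universal second-order condition on predicates that $\gamma$ may not mention. The definition of equilibrium contains a universal second-order quantifier of its own, over the sets $H\subsetneq T$. We shall simulate the first quantifier by the second. The next lemma lets us place any first-order condition under it without using auxiliary predicates.

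\begin{lemma}\label{lem:eta}
Let $V$ be a finite set of predicates, and let $\theta$ be a classical sentence whose predicates are among $P,P'$ for $P\in V$. There is a sentence $\eta(\theta)$ with set of predicates $V$, of size $O(|\theta|\cdot|\Tot_V|)$, such that:
\begin{enumerate}
\item every total structure satisfies $\eta(\theta)$;
\item $T\in E(\eta(\theta))$ iff there is no $H\subsetneq T$ with $(H,T)\models_c\theta$.
\end{enumerate}
\end{lemma}
\begin{zproof}
Put $\theta$ in negation normal form. Obtain $\theta^\circ$ by replacing literals simultaneously:
\[
P'(\mathbf t)\mapsto P(\mathbf t),\qquad
\neg P'(\mathbf t)\mapsto\big(P(\mathbf t)\to\Tot_V\big),\qquad
P(\mathbf t)\mapsto\neg\neg P(\mathbf t).
\]
Literals $\neg P(\mathbf t)$ and equality literals are left alone. Set $\eta(\theta)=\Tot_V\lor\theta^\circ$. Claim 1 is immediate.

Let $H\subsetneq T$. Then $\Tot_V$ fails in $\langle H,T\rangle$ but is classically true in $T$. So $P(\mathbf d)\to\Tot_V$ holds in $\langle H,T\rangle$ iff $P(\mathbf d)\notin H$. Thus each literal of $\theta$ is classically true in $(H,T)$ iff its replacement holds in $\langle H,T\rangle$. The clauses for $\land,\lor,\forall,\exists$ are classical, so $\langle H,T\rangle\models\eta(\theta)$ iff $(H,T)\models_c\theta$. Claim 2 follows.
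\end{zproof}

Call $U$ \emph{arithmetical} if its domain can be identified with $\Nat$ in such a way that the graphs of addition and multiplication are first-order definable in $U$ without parameters. Examples are $(\Nat,0,1,+,\times)$ and $(\mathbb Z,0,1,+,\times)$, with any further built-in functions. For $\mathbb Z$, the four-square theorem defines the non-negative integers, and the usual bijection of $\mathbb Z$ onto them is then definable.

\begin{proposition}[Open-world interpolation]\label{prop:arith}
Over an arithmetical universe, let $\alpha$ be coherent and $\alpha\infest_{ow}\beta$. Then $(\alpha,\beta)$ has a $(\infest,\infest)$-interpolant $\gamma$. Moreover, every equilibrium model of $\alpha$ with infinitely many true atoms in the common predicates restricts to an equilibrium model of $\gamma$.
\end{proposition}
\begin{zproof}
Identify the domain with $\Nat$, and let $V,K,C$ be as above. Fix an injective, computable numbering $a\mapsto\code a$ of the atoms over the finite set $V(\beta)$.

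\emph{Coding expansions by subsets.} Let $T$ be an infinite set of $V$-atoms, listed as $t_0,t_1,\dots$ in increasing order of codes. For $H\subseteq T$ put
\[
X(H,T)=\{n\in\Nat: t_{n+1}\in H\}.
\]
Every $X\subseteq\Nat$ equals $X(H,T)$ for a \emph{proper} subset $H$ of $T$, namely $\{t_{n+1}:n\in X\}$, which omits $t_0$.

For $X\subseteq\Nat$ let $\mathcal M(T,X)=\langle T\cup H_X,\,T\cup T_X\rangle$, where $b$ ranges over the atoms with predicate in $V(\beta)\smallsetminus V$ and
\[
T_X=\{b: 2\code b\in X\},\qquad H_X=\{b\in T_X: 2\code b+1\in X\}.
\]
These structures are exactly the expansions of $\langle T,T\rangle$ to $V(\beta)$. Hence, for infinite $T$,
\begin{equation}\label{eq:coding}
T\notin C\quad\text{iff}\quad \mathcal M(T,X(H,T))\not\models\beta\ \text{ for some }H\subsetneq T .
\end{equation}

\emph{The coding is first-order.} The condition $n\in X(H,T)$ says that some atom of $H$ has exactly $n+1$ atoms of $T$ with smaller codes. By G\"odel's coding of finite sequences, it is expressed by a classical formula $\xi(n)$ in the predicates $P,P'$ for $P\in V$. In $\neg\beta^*$, first replace $P'$ by $P$ for each $P\in V$. Then, for each $B\in V(\beta)\smallsetminus V$, replace
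\[
B(\mathbf s)\ \text{ by }\ \xi(2\code{B(\mathbf s)}),\qquad
B'(\mathbf s)\ \text{ by }\ \xi(2\code{B(\mathbf s)})\land\xi(2\code{B(\mathbf s)}+1).
\]
Here $\code{B(\mathbf s)}$ is a definable function of the values of the terms $\mathbf s$. Call the resulting sentence $\chi$. By (\ref{eq:star}), for infinite $T$ and $H\subseteq T$,
\begin{equation}\label{eq:chi}
(H,T)\models_c\chi\quad\text{iff}\quad\mathcal M(T,X(H,T))\not\models\beta .
\end{equation}

\emph{The interpolant.} Let $\iota$ say that $T$ is infinite, that is, that the codes of its atoms are unbounded. Let $\nu$ say that $T$ is non-empty. If $K$ has a finite member, choose one, $A$, of least cardinality, and let $\varepsilon$ say that $T=A$. This is first-order because every number is definable. If $K$ has no finite member, let $\varepsilon=\bot$. Set
\[
\theta=(\iota\land\chi)\lor(\neg\iota\land\neg\varepsilon),\qquad
\gamma=\neg\neg(\varepsilon\lor\nu)\land\eta(\theta).
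\]
Every $T\in K$ satisfies $\eta(\theta)$ by Lemma~\ref{lem:eta}. It also satisfies $\varepsilon\lor\nu$, since $\emptyset\in K$ forces $A=\emptyset$. Hence $\alpha\infest\gamma$.

The first conjunct of $\gamma$ depends only on $T$. So by Lemma~\ref{lem:eta}, $T\in E(\gamma)$ iff $T\models_c\varepsilon\lor\nu$ and no $H\subsetneq T$ has $(H,T)\models_c\theta$. There are three cases.
\begin{itemize}
\item If $T$ is infinite, then $T\in E(\gamma)$ iff $T\in C$, by (\ref{eq:coding}) and (\ref{eq:chi}).
\item If $T=A$, then $\varepsilon$ holds and $\theta$ is false for every $H$. So $T\in E(\gamma)$.
\item Any other finite $T$ lies outside $E(\gamma)$. If it is empty, $\varepsilon\lor\nu$ fails. Otherwise $H=\emptyset$ is a proper subset with $(H,T)\models_c\theta$.
\end{itemize}
Thus $E(\gamma)$ consists of the infinite members of $C$, together with $A$ if $A$ was chosen. Since $\emptyset\ne K\subseteq C$, this family is non-empty, is contained in $C$, and contains all infinite members of $K$. In particular $\gamma$ is coherent and $\gamma\infest_{ow}\beta$.
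\end{zproof}

\subsection{Limits of the construction}

The second inference step in Proposition~\ref{prop:arith} has to be non-monotonic, the last assertion cannot be extended to all equilibrium models, and multiplication cannot simply be omitted.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item Over $(\Nat,0,1,+,\times)$ there is an entailment $\alpha\infest_{ow}\beta$, with $\alpha$ coherent, that has neither a $(\infest,\vdash)$-interpolant nor a conservative interpolant.
\item Over $(\Nat,0,1,+)$ there is an entailment $\alpha\infest_{ow}\beta$, with $\alpha$ a definite Horn program, that has no $(\infest,\infest)$-interpolant.
\end{enumerate}
\end{proposition}
\begin{zproof}
In both examples the only common predicate is a unary $P$, and $\beta$ fails in some structure. An interpolant must then contain $P$, because a true sentence without predicates has only valid open-world consequences.

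1. Let $\mathit{Tr}$ be the set of codes of true arithmetical sentences. Tarski's inductive clauses give a sentence $\tau(S)$ that holds classically just when the unary predicate $S$ denotes $\mathit{Tr}$. Let $\sigma(S)=\exists x\,(S(x)\land\forall y\,(P(y)\leftrightarrow y=x))$ and
\[
\alpha=\Tot_{\{S,P\}}\land\tau(S)\land\sigma(S),\qquad
\beta=\neg\neg(\tau(Q)\to\sigma(Q)).
\]
Then $K=C=\{\{P(n)\}:n\in\mathit{Tr}\}$. This family would be the set of total models of a $(\infest,\vdash)$-interpolant, and the set of equilibrium models of a conservative interpolant. Now $\{P(n)\}$ has only one proper subset. So by (\ref{eq:star}), its being a total model, or an equilibrium model, of a fixed sentence is an arithmetical property of $n$. This contradicts Tarski's theorem that $\mathit{Tr}$ is not arithmetical.

2. Let $\alpha$ be the conjunction of the universal closures of
\[
G(0,1),\qquad G(n,x)\to G(n+1,x+x),\qquad G(n,x)\land G(x,y)\to P(y).
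\]
Its only equilibrium model is its least model, whose $P$-atoms form $T_0=\{P(2^{2^n}):n\in\Nat\}$. Let $\delta$ be
\[
\forall y\,(F(0,y)\leftrightarrow y=1)\land\forall n\forall y\,\big(F(n+1,y)\leftrightarrow\exists x\,(F(n,x)\land y=x+x)\big),
\]
which says classically that $F$ is the graph of $n\mapsto 2^n$. Let
\[
\beta=\neg\neg\big(\delta\to\forall y\,(P(y)\leftrightarrow\exists n\exists x\,(F(n,x)\land F(x,y)))\big).
\]
Then $K=C=\{T_0\}$. Suppose that $\gamma$ is an interpolant. If it is coherent, $T_0$ is its only equilibrium model. If not, $\gamma\vdash\beta$ and $T_0$ is its only total model. In either case (\ref{eq:star}) gives a classical sentence $\theta$ such that $T=T_0$ iff $(H,T)\models_c\theta$ for all $H\subseteq T$.

For $X\subseteq\Nat$ let $\widehat X=\{P(2^i):i\in X\}$. Represent each number by the finite set of positions of the ones in its binary expansion. Finiteness is definable in the monadic second-order logic of $(\Nat,\mathrm{succ})$, and so is addition of represented numbers, by quantifying over the set of carries. Also, $P(x)\in\widehat X$ iff $x$ is represented by a singleton subset of $X$. Hence
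\[
\{X\subseteq\Nat:\ (\widehat Y,\widehat X)\models_c\theta\text{ for all }Y\subseteq X\}
\]
is definable in that logic. Its only member is the set of powers of two. But by B\"uchi's theorem~\cite{Bu62} a family so definable is $\omega$-regular, and if non-empty it has an ultimately periodic member. This is a contradiction.
\end{zproof}

\section{The Size of Open-World Interpolants}\label{sec:size}

We return to propositional formulas, for which Lemma~\ref{lem:eta} and the remarks preceding it hold as well. For coherent premises, Proposition~\ref{prop:rule} gives open-world interpolants of linear size. We ask whether small interpolants can also be conservative, or of form (\ref{eq:strong}).

\begin{lemma}\label{lem:pair}
Let $\psi$ be a formula over disjoint finite sets of variables $X$ and $Y$, and suppose that
\[
C_\psi=\{T\subseteq X:\ T\cup Z\models_c\psi\text{ for all }Z\subseteq Y\}
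\]
is non-empty. There are a coherent $\alpha$ and a formula $\beta$, of size polynomial in $|\psi|+|X|+|Y|$, with $\alpha\infest_{ow}\beta$ and the following property. The total models of any $(\infest,\vdash)$-interpolant, and the equilibrium models of any conservative interpolant, are exactly the members of $C_\psi$.
\end{lemma}
\begin{zproof}
Let $w$ be a new variable. Obtain $\psi_1$ from $\psi$ by priming the variables in $Y$, and $\psi_2$ by renaming them to fresh ones. Apply Lemma~\ref{lem:eta} to $X\cup Y\cup\{w\}$ and set
\[
\alpha=\neg\neg\big(w\land\textstyle\bigwedge Y\big)\land\eta(\neg\psi_1),\qquad
\beta=\Tot_X\land\neg\neg\psi_2 .
\]
A proper subset of $T\cup Y\cup\{w\}$ can meet $Y$ in any set, since it may omit $w$. Thus $E(\alpha)=\{T\cup Y\cup\{w\}:T\in C_\psi\}$, and $K=C=C_\psi$. An interpolant of either kind contains every variable of $X$, since a missing one could be given the value $\frac12$, refuting $\Tot_X$. The claim now follows from the remarks before Lemma~\ref{lem:eta}.
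\end{zproof}

By the \emph{non-uniform exponential time hypothesis} we mean the following circuit version of the hypothesis studied in~\cite{IPZ01}: for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses has no circuits of size $O(2^{\delta m})$.

\begin{proposition}\label{prop:size}
Consider the propositional entailments $\alpha\infest_{ow}\beta$ with $\alpha$ coherent, and let $N=|\alpha|+|\beta|$.
\begin{enumerate}
\item They all have $(\infest,\vdash)$-interpolants of size $N^{O(1)}$ if and only if every language in {\rm NP} has Boolean formulas of polynomial size.
\item Under the non-uniform exponential time hypothesis, they do not all have conservative interpolants of size $2^{N^{o(1)}}$.
\end{enumerate}
\end{proposition}
\begin{zproof}
1. Formulas can be negated, so we may replace NP by coNP. Suppose that small interpolants exist and let $L\in\mathrm{coNP}$. By the Cook--Levin construction, $L\cap\{0,1\}^n=C_\psi$ for some $\psi$ of size polynomial in $n$. If this set is empty, $\bot$ defines it. Otherwise the interpolant in Lemma~\ref{lem:pair}, read classically, does so.

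Conversely, it is in coNP to decide, given $\beta$, $X\subseteq V(\beta)$ and the characteristic vector of $T\subseteq X$, whether all expansions of $\langle T,T\rangle$ satisfy $\beta$. Take a formula of polynomial size for this problem, and fix the inputs describing $\beta$ and $X=V(\alpha)\cap V(\beta)$. We get a formula $\varphi$ over $X$ that classically defines $C$. Then $\Tot_X\land\varphi$ is a $(\infest,\vdash)$-interpolant.

2. Suppose that they do, and fix $c\ge1$. Given $m$, let $Y=\{y_1,\dots,y_{3m}\}$. Let $X$ contain a variable $x_B$ for each set $B$ of at most $c$ clauses over $Y$, each with at most three literals. Put
\[
\psi=\neg\bigwedge_B\big(x_B\to\textstyle\bigwedge B\big).
\]
Then $T\in C_\psi$ iff the union of the sets $B$ with $x_B\in T$ is unsatisfiable. In particular $X\in C_\psi$. Lemma~\ref{lem:pair} gives a pair with $N=m^{O(c)}$, and hence a formula $\gamma$ of size $2^{m^{o(1)}}$ with $E(\gamma)=C_\psi$.

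Split a 3-CNF formula $\Phi$ with $m$ clauses over $Y$ into $k=\lceil m/c\rceil$ blocks $B_1,\dots,B_k$ of at most $c$ clauses. Let $T=\{x_{B_1},\dots,x_{B_k}\}$. Then $\Phi$ is unsatisfiable iff $T\in E(\gamma)$. A circuit can test this by evaluating $\gamma$ at $\langle\{x_{B_i}:i\in I\},T\rangle$ for each $I\subseteq\{1,\dots,k\}$, and checking which of these interpretations are total. Its size is $2^k\cdot O(|\gamma|+m^{O(c)})=2^{m/c+o(m)}$. For $c>1/\delta$ this contradicts the hypothesis.
\end{zproof}

\section{Literature and Related Work}

The closest earlier work is \cite{GPV10} and its extension \cite{GPV11}, from which we take the two entailment relations and the two forms of interpolation. The latter paper treats first-order premises only under the definability assumption, which covers safe formulas, and it leaves complexity to future work. Gabbay and Schlechta~\cite{GS10} give a semantic proof of form (\ref{eq:weak}) in the propositional case. Amir~\cite{Am02} studies interpolation for circumscription, default logic and logic programs over a classical base.

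Uniform interpolation is proved in \cite{GPV10} for disjunctive programs and conjunctions of literals. That paper asks about programs with negation in the head and doubts that its method allows richer queries. The existence of uniform interpolants for propositional programs under cautious entailment has since been derived from the theory of forgetting; see Jung, Koopmann and Knorr \cite[Theorem 44]{JKK25}. What Proposition~\ref{prop:rule} adds is linear size, stratified form and the Lyndon property. The rule $\rho$ is one block of the program of \cite{EW08}, and the argument for $\Pi\infest\rho$ is that of \cite{GPV10}.

Heuer and Wernhard~\cite{HW24} and Wernhard~\cite{We26a,We26b} construct Craig, Lyndon and uniform interpolants for the \emph{monotonic} logic of here-and-there. They too pass from a doubled classical vocabulary back to that logic, as we do in Lemma~\ref{lem:eta}. Our use of $\Tot_V$ in place of falsity adapts Friedman's translation~\cite{Fr78} and the saturation technique of Eiter and Gottlob~\cite{EG95}, which also lies behind Lemma~\ref{lem:pair}.

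That $\Tot_V$ switches off minimisation is standard, and the query in Proposition~\ref{prop:converse} is essentially the matrix of the operator SM; for both see~\cite{FLL11}. Zhang and Zhang~\cite{ZZ14} use coding over infinite domains to compare classes of programs, but with auxiliary predicates, which an interpolant may not use. The first part of Proposition~\ref{prop:limits} adapts the familiar fact that arithmetical truth is implicitly but not explicitly definable. Mundici~\cite{Mu84} related the size of classical interpolants to the complexity of $\mathrm{NP}\cap\mathrm{coNP}$. Lifschitz and Razborov~\cite{LR06} gave conditional lower bounds for formulas that define the answer sets of a program.

\section{Conclusions}

When both inference steps are non-monotonic, an interpolant need not describe the equilibrium models of the premise. For coherent propositional theories one rule suffices. In the first-order case we obtain closed-world interpolation whenever the conclusion has no new proper function symbols, and open-world interpolation for coherent premises over arithmetical universes. When the second step is monotonic, open-world interpolation for a coherent premise over arbitrary domains is equivalent to definability of its equilibrium models.

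The interpolant of Proposition~\ref{prop:arith} is a general first-order sentence, and we have not determined when it can be taken to be an ordinary program. We also leave open a characterisation of the fixed universes over which open-world interpolation holds.

\end{document}
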